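# Hardness of Improving the Sufficient Weight Interval of Adaptive Threshold Elements

Claude

*Autonomous unpublished manuscript*

The error correction algorithm is considered for Boolean patterns with $N$ components and integer weights limited to $[-L,L]$. Schoenborn and Stanke proved convergence for $L>N/(2\delta_1)$, where $\delta_1$ is the margin attainable with weights of modulus at most 1. For cyclic training from zero, odd $N$ and $\delta_1=1$, it is shown to be PSPACE-hard to distinguish pattern sequences on which every $L\ge1$ succeeds from those on which every $L$ with $20\le L<N/2$ fails. Hence, for this training and odd $N$, their estimate has exactly the best worst-case ratio among sufficient bounds computable in polynomial time, unless P = PSPACE. Their doubling of the interval, which preserves the correction bound, is shown to be asymptotically necessary.

## 1. INTRODUCTION

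A digital adaptive threshold element (perceptron) keeps its weights in registers that saturate. Such elements, with inputs $\pm1$, are used for example in branch prediction [4]. The register length has to be chosen before training.

Schoenborn and Stanke [8] derived a sufficient weight interval from the convergence proof [7]. They also showed that twice this interval preserves the usual bound on the number of corrections. An oscillating example with two real patterns shows that their formula is nearly sharp as a function of the margin. For Boolean functions, however, they regard their values as too large. This raises the question whether a closer analysis of the given patterns can justify a smaller interval.

Later work gives sufficient conditions for quantized perceptrons [3] and for stochastic binary weights [9], and studies bounded weights on random patterns [1]. The classical exponentially long training runs [6] require an exponentially small margin. The closest hardness result is that of Chatziafratis, Roughgarden and Wang [2], who simulate polynomial-space computations by online gradient descent on real-valued examples in a fixed cyclic order.

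The simulation given here uses patterns with components $\pm1$ whose class is simply the first input. Only the first pass has a prescribed order. One pattern sequence serves all intervals from a constant up to the last one not covered by [8], and this yields the exact approximation ratio.

The second part contains the definitions. In the third part two unconditional lower bounds are derived. The simulation is constructed in the fourth part and applied to the estimation of the interval in the fifth. The sixth part illustrates it with a binary counter.

## 2. BOOLEAN PATTERNS AND THE NECESSARY INTERVAL

An input $x\in\{\pm1\}^n$ is represented by $y=(x,1)$ in the first class and by $y=-(x,1)$ in the second. Thus patterns are vectors in $\{\pm1\}^N$, where $N=n+1$. Inner products are written by juxtaposition. A pattern is *misclassified* by $w$ if $wy\le0$.

For an integer $L\ge1$ the algorithm starts at $w=0$ and makes the corrections

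$$w\leftarrow \operatorname{cut}_L(w+y)\qquad\text{if } wy\le0. \tag{1}$$

Here $\operatorname{cut}_L$ replaces each component by the nearest point of $[-L,L]$. The algorithm *converges* if it reaches a vector that misclassifies no pattern. In *cyclic training* a finite sequence $Y$, possibly with repetitions, is presented over and over. In *any order* means that each correction may use any misclassified pattern.

**Definition 1** (cf. [8]). The margin of $Y$ is

$$\delta_1=\max_{|u_i|\le1}\ \min_{y\in Y}uy .$$

We assume $\delta_1>0$. For Boolean patterns, Corollary 1 of [8] states that (1) converges in any order if

$$L>w_g=\frac{N}{2\delta_1}. \tag{2}$$

**Definition 2.** The *necessary interval* $L^*(Y)$ is the least positive integer such that cyclic training on $Y$ converges for every $L\ge L^*(Y)$.

We write $w=(s,v)$ and call $v\in\mathbb Z^n$ the *tail*. The vector of $n$ ones is denoted by $c$, and $\sigma=vc$.

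Most patterns below have the form $(1,z)$, which means that the first input determines the class. If all patterns have this form, then $\delta_1\ge1$, and $s=\min(t,L)$ after $t$ corrections. Whenever $(1,c)$ and $(1,-c)$ both occur, $\delta_1\le1$.

## 3. LOWER BOUNDS OF CORRECTION STEPS

For the set of all patterns $(1,z)$ we have $w_g=N/2$, and the correction bound of [8] is $t_g=N$. By part 5 of [8] this bound is preserved for $L\ge2w_g$. The first theorem shows that the factor 2 cannot be lowered.

**Theorem 1.** Consider the set of all patterns $(1,z)$. Let $N/2<L\le N$ and $d=2L-n$. In any order, (1) makes at most $L(L+1)/d$ corrections. If $N\to\infty$ and $L/w_g\to\rho\in(1,2)$, the largest number of corrections over all orders is

$$\left(\frac{\rho^2}{4(\rho-1)}+o(1)\right)t_g. \tag{3}$$

The upper bound follows by the usual length argument [7, 8]. A correction requires $vz\le-s$, and cutting does not increase $|v|$. After $t$ corrections, therefore,

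$$|v|^2\le F(t)=\sum_{j<t}\bigl(n-2\min(j,L)\bigr)=\begin{cases}t(N-t),&t\le L,\\ L(L+1)-td,&t\ge L.\end{cases} \tag{4}$$

Since $F(t)\ge0$ and $d\le L+1$, we obtain $t\le L(L+1)/d$.

For the lower bound let $N$ be large. Begin with $z=c$. Afterwards use only the vectors $z^{(j)}$, $0\le j\le n$, that are $+1$ on the $j$ smallest components of $v$ and $-1$ elsewhere.

The components of $v$ then always lie in a set $\{\alpha,\alpha+2\}$, because a correction cannot produce both $\alpha-1$ and $\alpha+3$. Since $F(t)\le N^2/4$, their moduli are at most $D=\sqrt N+2$, even before cutting. So the tail is never cut.

As $j$ increases, $vz^{(j)}$ passes from $-\sigma$ to $\sigma$ in steps of modulus at most $2D$. As long as $|\sigma|\ge s$, we can therefore make a correction with $-s-2D\le vz^{(j)}\le-s$. This maintains

$$|v|^2\ge F(t)-4Dt. \tag{5}$$

Let $t$ be the first time at which $|\sigma|<s$. Clearly $t\ge2$. If $v$ has components of both signs, they are $\pm1$ and $|v|^2=n$. Otherwise $|\sigma|\le n$ forces all moduli to be at most 3, so $|v|^2\le3s$. In both cases $|v|^2\le\max(n,3s)$.

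The concave function $t(N-t-4D)-\max(n,3t)$ is positive at $t=2$ and at $t=L$. Hence (5) excludes $t\le L$, and it gives

$$t\ge\frac{L(L+1)-3N}{d+4D}.$$

This proves (3).

Below $w_g$, three patterns can defeat every order of presentation.

**Theorem 2.** Let $N\ge8$ be divisible by 4. There are three patterns with $\delta_1=1$ on which (1) converges in no order, for every $L$ with $2\le L<N/2$.

For the proof take $h\in\{\pm1\}^n$ with $N/4$ negative components, so that $hc=N/2-1$. The patterns are $(1,c)$, $(1,-c)$ and $(-1,h)$. Margin 1 is attained by $(1,e_i-e_j)$, where $e_i,e_j$ are unit vectors with $h_i=1$ and $h_j=-1$.

The first correction gives $(1,c)$, $(1,-c)$ or $(-1,h)$. The possible continuations from the first two are

$$(1,c)\to(2,0),\qquad (1,-c)\to(2,0)\text{ or }(0,h-c),\qquad (2,0)\to(1,h).$$

Thus every order reaches $(s,h)$ or $(s,h-c)$ with $-1\le s\le L$. The products with the three patterns are then

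$$s+\tfrac N2-1,\quad s-\tfrac N2+1,\quad n-s\qquad\text{or}\qquad s-\tfrac N2,\quad s+\tfrac N2,\quad \tfrac N2-s .$$

Exactly one pattern is misclassified in each case, and the tail alternates between $h$ and $h-c$ forever. This completes the proof.

## 4. TRAINING BELOW THE SUFFICIENT INTERVAL

**Definition 3.** A *program* has $r\ge1$ states and $k\ge1$ bits. Each state addresses one bit. For each state $p$ and value $\beta$ there is at most one instruction $(p,\beta)\to(p',\beta')$. It applies in state $p$ when the addressed bit equals $\beta$. It writes $\beta'$ into that bit and passes to state $p'$. The program starts in state 1 with all bits zero and halts when no instruction applies.

**Theorem 3.** Let a program and an integer $m\ge5r+3k+70$ be given, and put $N=4m+1$. In time polynomial in $m$ one can construct a sequence $Y$ of fewer than $5m$ patterns $(1,z)$, with $\delta_1=1$, on which cyclic training behaves as follows.

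a) For $1\le L\le19$ it converges after 20 corrections.

b) For $20\le L<N/2$ it converges if and only if the program halts. If the program halts after $\tau$ steps, the number of corrections is $N+3-2\lceil L/2\rceil+4\tau$.

Both statements remain true if training continues in any order after the first pass.

The sequence consists of a *preparation* followed by *program patterns*. The preparation disposes of the case $L\le19$. For larger $L$ it loads the program and builds a tail that cancels the saturated weight $s=L$. We first define all patterns and then follow the training, assuming $L\le2m$ throughout.

### 4.1. The patterns

Divide the $n=4m$ tail coordinates into blocks $R=\{1,\dots,m\}$, $M$, $V$, $Q$ of size $m$. We use three orthogonal vectors that are constant on these blocks:

$$a=(+,+,-,-),\qquad b=(+,-,+,-),\qquad c=(+,+,+,+).$$

For a set $S$ of coordinates, $1_S$ is its indicator vector and $v(S)=v1_S$.

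Configurations are represented by marked places, as is customary for Petri nets [5]. In $M$ choose one *place* for each state, two for each bit (one per value) and one for each instruction. Choose also a set $K$ of three further coordinates of $M$.

A tail *represents* a configuration if it equals 2 on the places of the current state, of the current bit values and of all instructions, and equals 0 on the other places and on $K$. The places with value 2 are called *marked*.

For an instruction $f:(p,\beta)\to(p',\beta')$, let $S_f$ consist of $K$ and the places of $f$, of $p$ and of the value $\beta$ of the bit addressed by $p$. Let $T_f$ consist of $K$ and the places of $f$, of $p'$ and of the value $\beta'$ of the same bit. Both sets have six elements. The program patterns are

$$(1,\,a-2\cdot1_{S_f}),\qquad(1,\,b+2\cdot1_{T_f}),\qquad(1,-a),\qquad(1,-b), \tag{6}$$

where $f$ ranges over the instructions.

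The preparation is made of pairs. For disjoint sets $S,T$, the *pair* $[S,T]$ is the pattern $(1,c-2\cdot1_S)$ followed by $(1,-c+2\cdot1_T)$. Their products with $(s,v)$ are

$$s+\sigma-2v(S)\qquad\text{and}\qquad s-\sigma+2v(T). \tag{7}$$

A pair is *executed* if both patterns cause corrections. If the tail is not cut, this subtracts 2 on $S$ and adds 2 on $T$.

Suppose the first pattern has caused a correction without cutting the tail. Since $s\le2m$, the second pattern also causes one if

$$-\sigma-4m+2|S|+2|T|+2v(T)\le-2m. \tag{8}$$

The left side is its product with the corrected tail, expressed by the values $v,\sigma$ before the pair.

Choose disjoint triples $G_1,\dots,G_{10}\subset Q$ with union $G$. Choose a five-element set $G'\subset G$ and a 30-element set $H\subset Q\setminus G$. Let $\kappa\le1+k+2r$ be the number of initially marked places. Define a vector $\lambda$ whose nonzero components are the following:

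- in $M$, $+2$ on the initially marked places, and $-2$ on $\kappa-1$ coordinates that are neither places nor in $K$;
- in $V$, $-2$ on two coordinates;
- in $Q\setminus(G\cup H)$, $-2$ on a set $U$ of eight coordinates, and $+2$ on nine others, one of which is called $q$.

There are $\kappa+9$ components of each sign. The bound on $m$ leaves room for all these choices. The preparation has three stages.

*Stage 1.* Pair $i$, for $1\le i\le9$, is $[\{2\}\cup G_i,\{1\}]$. Pair 10 is $[\{2\}\cup G_{10},\{1\}\cup H]$. Pair 11 is $[\{1,7,8,9,10,11\}\cup G',\emptyset]$.

*Stage 2.* Pair $i$, for $12\le i\le m$, is $[\{i\},\emptyset]$, with one modification. In each of the first $\kappa+9$ of these pairs, one negative coordinate of $\lambda$ is added to $S$ and one positive coordinate to $T$. Each such coordinate is used once.

*Stage 3.* The pairs $[\emptyset,\{i\}]$ follow for $i=m,m-1,\dots,10$. The last pair is $[\{q\},U]$.

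The total length is at most $(4m-16)+(4r+2)<5m$. Both $(1,c)$ and $(1,-c)$ occur, so $\delta_1=1$.

### 4.2. The first stage and small intervals

Put $\eta=\min(L,2)$ and $\mu_i=\min(L,2i)$. We claim that the first ten pairs are executed and that, after $i$ of them,

$$s=v_1=-v_2=\mu_i,\qquad v=-\eta\ \text{ on }G_1\cup\dots\cup G_i .$$

All other components vanish, except that $v=\eta$ on $H$ when $i=10$.

Assume this for some $i\le9$. By (7), the next pattern has product $3\mu_i-3i\eta\le0$. After its correction, $s,|v_1|,|v_2|\le19$, the 60 components in $G\cup H$ have modulus at most 1, and the other $n-62$ tail components equal 1. The second pattern therefore has product at most $57+60-(n-62)<0$. Applying both corrections, with cutting, gives the claim for $i+1$.

After ten pairs, $va=vb=vc=0$ and $v$ vanishes on $M$. The first pattern of pair 11 has product

$$10\eta-\mu_{10}, \tag{9}$$

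which is positive for $L\le19$ and zero for $L\ge20$.

No other set $S$ of the preparation meets $\{1\}\cup H$, and no set $T$ meets $\{2\}\cup G$. By (6) and (7), every other pattern has product at least $s>0$. This proves a).

### 4.3. Loading the program and cancelling the first weight

Now let $L\ge20$. The tail has not been cut so far, and it will never be cut. Indeed, after each subsequent correction described below, $v_1\in\{18,19\}$, $v_2\in\{-20,-19\}$, and all other tail components have modulus at most 5.

Pair 11 is executed by (9) and (8). It leaves $\sigma=-22$.

Before pair $i$ of Stage 2 we have, by induction, $s=\min(L,2i-2)$ and $\sigma=-(2i-2)$, and $v$ vanishes on $S\cup T$. The first pattern is therefore misclassified. Condition (8) becomes $i+2|T|\le m$, which holds because $\kappa+22\le m$. Thus all pairs of this stage are executed. Afterwards $s=L$ and $\sigma=-2m$, and $\lambda$ has been added to the tail.

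Put $\ell=2\lceil L/2\rceil$, so that $20\le\ell\le2m$. All tail components have equal parity and $n$ is even, so $vz$ is always even. From now on, $(1,z)$ is misclassified exactly when its *excess* $\ell+vz$ is at most zero.

In Stage 3, the pair $[\emptyset,\{i\}]$ finds $\sigma=-2i$ if its predecessors were executed. Its first pattern is misclassified exactly when $i\ge\ell/2$, and (8) then holds because $v_i=-2$. These pairs are therefore executed until $\sigma=2-\ell$. The remaining ones have excesses $2$ and $2\ell-6$ and change nothing.

The first pattern of the last pair has excess $-2$, and the left side of (8) is $\ell-4m-16$. So this pair is executed as well.

The preparation has now made $4m+4-\ell$ corrections. The tail represents the initial configuration, and

$$v(R)=12-\ell,\qquad v(M)=2,\qquad v(V)=-4,\qquad v(Q)=6 .$$

With $A=\ell+va$, $B=\ell+vb$ and $C=\ell+vc$, this gives

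$$(A,B,C)=(12,0,16) \tag{10}$$

independently of $L$.

### 4.4. One step of the program

Let $v^0$ represent a configuration and agree with the prepared tail outside the places. It satisfies (10), because the number of marked places is constant. If an instruction $f$ applies, put

$$v^2=v^0-2\cdot1_{S_f},\qquad v^4=v^2+2\cdot1_{T_f},\qquad v^1=v^2+a,\qquad v^3=v^4+b .$$

Then $v^4$ represents the next configuration. We show that the corrections $v^0\to v^1\to v^2\to v^3\to v^4$ are forced.

For an arbitrary instruction $g$, the four patterns in (6) have excesses

$$A-2v(S_g),\qquad B+2v(T_g),\qquad 2\ell-A,\qquad 2\ell-B .$$

At $v^0$ we have $v(S_g)=6$ if $g$ applies and $v(S_g)\le4$ otherwise. Also $v(T_g)\ge2$, since the place of $g$ is marked. The same holds at $v^4$.

At $v^2$ the tail equals $-2$ on $K$. It vanishes on all state places, on both places of the addressed bit and on the place of $f$. Hence $v(S_g)\le-2$ for all $g$, while $v(T_f)=-6$ and $v(T_g)\ge-4$ for $g\ne f$.

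Adding $a$ raises each of these sums by 6, and adding $b$ lowers each by 6. Table 1 follows.

**Table 1.** Excesses of the program patterns.

| | $v^0$ | $v^1$ | $v^2$ | $v^3$ |
|---|---|---|---|---|
| $(A,B,C)$ | $(12,0,16)$ | $(n,12,4)$ | $(0,12,4)$ | $(12,n,16)$ |
| $a-2\cdot1_{S_g}$ | $0$ if $g=f$, else $\ge4$ | $\ge n-8$ | $\ge4$ | $\ge12$ |
| $-a$ | $2\ell-12$ | $2\ell-n\le0$ | $2\ell$ | $2\ell-12$ |
| $b+2\cdot1_{T_g}$ | $\ge4$ | $\ge12$ | $0$ if $g=f$, else $\ge4$ | $\ge n-8$ |
| $-b$ | $2\ell$ | $2\ell-12$ | $2\ell-12$ | $2\ell-n\le0$ |

In each column exactly one program pattern is misclassified, and it makes the required correction. The inequality $2\ell\le n$ used here holds precisely when (2) fails.

It remains to check the preparation patterns. Their excesses are

$$C-2v(S)\qquad\text{and}\qquad 2\ell-C+2v(T). \tag{11}$$

No set $S$ of the preparation contains a place or meets $K$. Adding $a$ or $b$ raises the components in $R$ by 1 and lowers those in $Q$ by 1. Consequently $v(S)\le1$ at all four tails:

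- In the first ten pairs, all components in $S$ are negative.
- In pair 11, $v(S)\le18-20$ at $v^0$ and $v^2$. It is larger by $6-5$ at $v^1$ and $v^3$.
- In Stage 2, $v_i\le1$, and the possible second component is nonpositive.
- In Stage 3, $S$ is empty or equals $\{q\}$, and $v_q\le0$.

Likewise $v(T)\ge-8$. In Stage 1 we have $v(T)\ge0$. Later, $T$ is empty, or a single coordinate of value at least $-3$, or the set $U$, whose eight components are at least $-1$.

The excesses (11) are therefore at least $2$ and $2\ell-32>0$. No preparation pattern is misclassified.

If no instruction applies at $v^0$, the same estimates show that all excesses are positive. Thus each program step takes exactly four corrections, and training stops exactly when the program halts. At most one pattern is misclassified at any time after the preparation, so the order is immaterial. This completes the proof of Theorem 3.

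## 5. ESTIMATION OF THE NECESSARY INTERVAL

Halting of the programs in Definition 3 is PSPACE-hard. Take a Turing machine with a binary tape of polynomial length. Use its cells as bits, and use the pairs (machine state, head position) as program states. Add initial states that write the input. Let acceptance halt and rejection enter an endless loop.

Apply Theorem 3 with $m=5r+3k+70$. By (2), training converges for every $L\ge(N+1)/2$. Hence

$$L^*(Y)=\begin{cases}1&\text{if the program halts},\\ (N+1)/2&\text{otherwise}.\end{cases} \tag{12}$$

These are the two extreme values possible for odd $N$ and $\delta_1=1$.

**Corollary 1.** It is PSPACE-hard to distinguish $L^*=1$ from $L^*=(N+1)/2$, even if $\delta_1=1$ and the first input determines the class. Deciding whether cyclic training converges for given $Y$ and $L$ is PSPACE-complete. It remains so for $L=20$ and for $L=(N-1)/2$.

For membership in PSPACE it suffices to simulate $|Y|(2L+1)^N$ presentations. By then a pair (weight vector, position in $Y$) has repeated.

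Call $E(Y)$ a *sufficient estimate* if $E(Y)\ge L^*(Y)$ for every separable $Y$. The estimate given by (2) is

$$E_0(Y)=\left\lfloor\frac N{2\delta_1}\right\rfloor+1 .$$

It can be computed in polynomial time by linear programming.

**Corollary 2.** For odd $N$,

$$E_0(Y)\le\frac{N+1}2\,L^*(Y). \tag{13}$$

Unless P = PSPACE, for every sufficient estimate $E$ computable in polynomial time there are infinitely many sequences with odd $N$ and

$$L^*(Y)=1,\qquad E(Y)\ge E_0(Y)=\frac{N+1}2 .$$

To prove (13), note that training with $L=L^*$ ends at an integer vector $w$ with $wy\ge1$ for all patterns. The vector $w/L^*$ shows that $\delta_1\ge1/L^*$. Thus $E_0\le\lfloor NL^*/2\rfloor+1$. This equals $(N+1)/2$ for $L^*=1$ and is at most $(N+1)L^*/2$ for $L^*\ge2$.

Suppose the second statement fails for some $E$. By (12), the test $E(Y)<(N+1)/2$ then decides halting for all but finitely many of the constructed sequences. Hence P = PSPACE, which completes the proof.

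These corollaries concern rule (1), the zero start and a prescribed first pass, with no limit on training time. They make no assertion about random patterns or other correction rules.

## 6. EXAMPLE: A BINARY COUNTER

Take $r=k$ and let state $i$ address bit $i$. Use the instructions $(i,0)\to(1,1)$ for all $i$ and $(i,1)\to(i+1,0)$ for $i<k$.

This program counts from $0$ to $2^k-1$, using $2^k-1$ steps of the first kind and $2^k-1-k$ of the second. It halts after $k-1$ further steps. Therefore $\tau=2^{k+1}-3$, and Theorem 3 gives more than $2^{k+3}$ corrections.

For $N=4m+1$ with $m\ge78$, choose $k=\lfloor(m-70)/8\rfloor$. With $L=(N-1)/2$, training converges only after more than $2^{N/32-7}$ corrections. If $L$ is increased by one, Theorem 1 bounds their number by $(N+1)(N+3)/8$. Table 2 gives some values.

**Table 2.** Corrections until convergence. Each column refers to one pattern sequence.

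| $N$ | 1025 | 2049 | 4097 |
|---|---|---|---|
| counter bits $k$ | 23 | 55 | 119 |
| $1\le L\le19$ | 20 | 20 | 20 |
| $20\le L\le(N-1)/2$ | $>2^{26}$ | $>2^{58}$ | $>2^{122}$ |
| $L=(N+1)/2$ | $\le131\,841$ | $\le525\,825$ | $\le2\,100\,225$ |
| $L=N$ | $\le1025$ | $\le2049$ | $\le4097$ |

If the counter is replaced by a program that never halts, training succeeds for $L\le19$ and fails for $20\le L<N/2$. Lengthening the registers can therefore destroy convergence.

## 7. SUMMARY

The estimates of Schoenborn and Stanke were examined for Boolean patterns with $\delta_1=1$ and training from zero. For $L\sim\rho w_g$ with $1<\rho<2$, the worst-case number of corrections was determined asymptotically (3). It shows that the doubled interval is needed to preserve $t_g$. For $2\le L<w_g$, three patterns can prevent convergence in every order.

For $20\le L<w_g$, cyclic training can carry out any polynomial-space computation, and convergent runs can be exponentially long. As a consequence, the two extreme values of the necessary interval are PSPACE-hard to distinguish (12). Unless P = PSPACE, the ratio (13) attained by their estimate for odd $N$ cannot be lowered by any sufficient estimate computable in polynomial time.

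## REFERENCES

[1] C. Baldassi, A. Braunstein, N. Brunel, R. Zecchina: Efficient supervised learning in networks with binary synapses. Proc. Natl. Acad. Sci. USA *104* (2007), 11079–11084.

[2] V. Chatziafratis, T. Roughgarden, J. R. Wang: On the computational power of online gradient descent. Proc. Conference on Learning Theory, 2019. arXiv:1807.01280.

[3] A. Cherkaev, W. Tai, J. Phillips, V. Srikumar: Learning in practice: Reasoning about quantization. arXiv:1905.11478 (2019).

[4] D. A. Jiménez, C. Lin: Dynamic branch prediction with perceptrons. Proc. 7th Int. Symp. on High-Performance Computer Architecture, 2001, 197–206.

[5] N. D. Jones, L. H. Landweber, Y. E. Lien: Complexity of some problems in Petri nets. Theoret. Comput. Sci. *4* (1977), 277–299.

[6] M. Minsky, S. Papert: Perceptrons. MIT Press, Cambridge, Mass. 1969.

[7] A. B. J. Novikoff: On convergence proofs on perceptrons. Proc. Symp. on the Mathematical Theory of Automata *12* (1962), 615–622.

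[8] W. Schoenborn, G. Stanke: Convergence properties of adaptive threshold elements in respect to application and implementation. Kybernetika *16* (1980), No. 2.

[9] W. Senn, S. Fusi: Convergence of stochastic learning in perceptrons with binary synapses. Phys. Rev. E *71* (2005), 061907.
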